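# LEAST FAVOURABLE DISTRIBUTIONS FOR INVARIANT ESTIMATION OF THE LAW OF A SAMPLE MAXIMUM

Claude

*Autonomous unpublished manuscript*

We ask which distributions are the hardest for scale-invariant estimators of the distribution function of a sample maximum, when the estimator may be designed for the distribution at hand. For positive observations, any sample size and $0<\varepsilon<1/2$, the best probability of a sup-norm error at most $\varepsilon$ is never below $2\varepsilon$, and the uniform law attains this bound. We characterize the laws that attain it for all sample sizes and all $\varepsilon$, and find the asymptotic worst case in each max-domain of attraction. Under location and scale invariance, the asymptotic worst case among continuous laws is of order $\varepsilon^2$.

*Key words and phrases.* Sample maximum, invariant estimator, least favourable distribution.

## 1. Introduction

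Let $X_1,\dots,X_n$ be independent observations with a common distribution function (d.f.) $F$. Their maximum
$$M_n=\max_{1\le i\le n}X_i$$
has the d.f. $F^n$, which is determined by a part of the tail where only a few observations fall. By an estimator we mean a d.f. $\hat F_n(\cdot)=\hat F_n(\cdot,X_1,\dots,X_n)$ that depends measurably on the sample. Errors are measured in the sup-norm $\|\cdot\|$, and d.f.s are right-continuous.

Beirlant & Devroye [2] proved that no estimator of $F^n$ is consistent for all $F$. Novak [10] (see also [11]) showed that each estimator satisfies
$$\limsup_{n\to\infty}\mathbb P_F\big(\|\hat F_n-F^n\|\ge1/9\big)\ge1/3\tag{1}$$
for some $F$ depending on the estimator. Positive results on estimating $F^m$ with $m=o(n)$ can be found in Moriyama [9].

Novak also considered scale-invariant estimators, for which $\tilde F_n(cx,cx_1,\dots,cx_n)$ does not depend on $c>0$. One distribution defeats all of them at every sample size: if $F_0$ is the uniform d.f. on $[0,1]$, then
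$$\mathbb P_{F_0}\big(\|\tilde F_n-F_0^n\|\ge1/4\big)\ge1/4\qquad(n\ge1).\tag{2}$$
This holds even for an estimator designed for $F_0$. It is natural to ask whether some other distribution is harder still, and which distributions obey a bound like (2) at all. These questions do not seem to have been raised.

In this paper we show that the probability $1/4$ in (2) can be replaced by $1/2$, and that no distribution on $(0,\infty)$ allows a larger constant. We then describe the extremal laws and determine which domains of attraction contain a law obeying a bound like (2). Finally, we show that the uniform law ceases to be the hardest, for small errors and large samples, once location invariance is required as well.

After taking logarithms, we deal with fixed-length intervals for a location parameter. Their connection with tests between two shifts is classical, see Huber [5]. Abrams et al. [1] construct optimal shift-invariant intervals for a given law, including monotone and log-concave densities. For a given law, two-point lower bounds can be far from attainable (Compton & Valiant [3]); in our worst case they turn out to be exact. Estimators invariant under all increasing transformations, for which all continuous laws are equally hard, are studied in [7, 13].

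## 2. Results

Throughout, $0<\varepsilon<1/2$. Except in Theorem 5, $F$ is a d.f. on $(0,\infty)$. Put
$$S_{n,m}(F,\varepsilon)=\sup_{\tilde F_n}\mathbb P_F\big(\|\tilde F_n-F^m\|\le\varepsilon\big),\qquad S_n=S_{n,n},$$
where the supremum is over scale-invariant estimators based on $n$ observations. Thus $1-S_n(F,\varepsilon)$ is the best lower bound for the error probability that holds at $F$ for all such estimators. The estimators constructed below depend on $F$. They show how far lower bounds like (2) can go, and are not procedures for an unknown shape.

We write $d_{TV}$ for the total variation distance and $\mathbf B(n,p)$ for the binomial law.

**Theorem 1.** *For all $n,m\ge1$,*
$$\min_F S_{n,m}(F,\varepsilon)=\min\big\{d_{TV}(\mathbf B(n,p),\mathbf B(n,q)):\ 0\le p<q\le1,\ q^m-p^m=2\varepsilon\big\}.\tag{3}$$
*The uniform law has $S_{n,m}(F_0,\varepsilon)=1-(1-2\varepsilon)^{n/m}$, and it attains the minimum if and only if $m\ge n$. In particular,*
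$$S_n(F,\varepsilon)\ge S_n(F_0,\varepsilon)=2\varepsilon\qquad\text{for all }F\text{ and }n.\tag{4}$$

The case $m=n$ of (2) is therefore the borderline one. In this case the extremal laws form an infinite-dimensional class.

**Theorem 2.** *The following statements are equivalent:*

(i) *$S_n(F,\varepsilon)=2\varepsilon$ for all $n$ and all $\varepsilon$;*

(ii) *there are infinitely many $n$ such that $S_n(F,\varepsilon)=2\varepsilon$ for all $\varepsilon$;*

(iii) *$F$ has a finite right end-point $\theta$ and a density $f$ such that $xf(x)$ is nondecreasing on $(0,\theta)$.*

The sufficiency of (iii) is close to the treatment of monotone densities in [1]. The main point is its necessity.

Let $\mathcal D_\gamma$ be the set of d.f.s on $(0,\infty)$ in the max-domain of attraction of the extreme value law with index $\gamma\in\mathbb R$, and put
$$\sigma_\gamma(\varepsilon)=\inf_{F\in\mathcal D_\gamma}\liminf_{n\to\infty}S_n(F,\varepsilon).$$
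If $\gamma<0$, we set $\alpha=-1/\gamma$ and $\Lambda(y)=(-y)_+^\alpha$. If $\gamma\ge0$, we set $\Lambda(y)=e^{-y}$. Let $\Pi$ be the Poisson process on $\mathbb R$ whose mean number of points above $y$ is $\Lambda(y)$. Its largest point has the d.f. $\Psi=e^{-\Lambda}$. The function $t\mapsto\|\Psi(\cdot+t)-\Psi\|$, $t\ge0$, increases continuously and strictly from 0 to 1. Denote by $\rho$ the point where it equals $2\varepsilon$.

**Theorem 3.** (a) *If $\gamma\le-1$, then $\sigma_\gamma(\varepsilon)=2\varepsilon$.*

(b) *If $-1<\gamma<-1/2$, then $\sigma_\gamma(\varepsilon)=d_{TV}(\Pi,\Pi-\rho)$, and $2\varepsilon<\sigma_\gamma(\varepsilon)<1$.*

(c) *If $\gamma\ge-1/2$, then $\sigma_\gamma(\varepsilon)=1$.*

*In cases* (a) *and* (b)*, the d.f. $V_\alpha(x)=\exp(-(\ln(1/x))^\alpha)$, $0<x\le1$, belongs to $\mathcal D_\gamma$ and obeys*
$$S_n(V_\alpha,\varepsilon)\le\sigma_\gamma(\varepsilon)\qquad(n\ge1).\tag{5}$$

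Note that $V_1=F_0$. By Theorem 3, $\mathcal D_\gamma$ contains a law satisfying (2) with some positive constants if and only if $\gamma<-1/2$. The threshold $-1/2$ and the Poisson limit are familiar from parametric models with an unknown end-point [6, 8, 12]. Here no smoothness or second-order condition is imposed on $F$.

For almost all values of the scale, giving up invariance does not remove the obstruction.

**Corollary 4.** *Let $\gamma<-1/2$. For any estimator $\{\hat F_n\}$ and Lebesgue-almost every $\theta>0$, the d.f. $F=V_\alpha(\cdot/\theta)$ satisfies*
$$\limsup_{n\to\infty}\mathbb P_F\big(\|\hat F_n-F^n\|>\varepsilon\big)\ge1-\sigma_\gamma(\varepsilon).$$

For instance, (1) holds with $7/9$ in place of $1/3$ for almost every uniform law on $[0,\theta]$.

Many estimators in use are invariant under all maps $x\mapsto cx+b$ with $c>0$. For a d.f. $F$ on $\mathbb R$, define $A_n(F,\varepsilon)$ in the same way as $S_n(F,\varepsilon)$, with the supremum taken over these estimators.

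**Theorem 5.** *For every continuous d.f. $F$,*
$$A_n(F,\varepsilon)\ge\varepsilon^2/8\qquad(n\ge2).\tag{6}$$
*Let $F_*$ be the d.f. of $W+2^{-W^2}U$, where $\mathbb P(W=j)=2^{-j}$ $(j\ge1)$ and $U$ is uniform on $[0,1]$ and independent of $W$. If $\varepsilon\le1/128$, then*
$$\limsup_{n\to\infty}A_n(F_*,\varepsilon)\le512\,\varepsilon^2,\qquad\text{while}\qquad\lim_{n\to\infty}A_n(F_0,\varepsilon)=2\varepsilon.\tag{7}$$

Thus $F_*$ is harder than $F_0$ when $\varepsilon<1/256$ and $n$ is large. Like the examples in [2, 10], it is a perturbed geometric law. We do not know the best constant in (6).

## 3. Proofs

Except in the proof of Theorem 5, we work with $Y_i=\ln X_i$. Let $H$ be their d.f., $\mu$ their law, and $Y_{(1)}\le\dots\le Y_{(n)}$ their order statistics. An estimator becomes $\hat H(y)=\hat F_n(e^y)$, and its error equals $\|\hat H-G\|$, where $G=H^m$.

Let $\mathbb P_s$ be the law of $(Y_1+s,\dots,Y_n+s)$, and let $d_n(t)=d_{TV}(\mathbb P_0,\mathbb P_t)$. A statistic $T$ is called equivariant if adding $s$ to all observations adds $s$ to $T$. Put
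$$D(t)=\|G(\cdot+t)-G\|,\qquad r=\max\{t\ge0:\ D(t)\le2\varepsilon\}.$$
The maximum exists because $D$ is nondecreasing, left-continuous and tends to 1.

**Lemma 6.** (a) *For each estimator $\hat H$ there is a statistic $T$ such that, for all $s$, the inequality $\|\hat H-G(\cdot-s)\|\le\varepsilon$ implies $s\le T\le s+r$.*

(b) *$S_{n,m}(F,\varepsilon)=\sup_T\mathbb P_0(0\le T\le r)$, where $T$ runs over equivariant statistics.*

(c) *If $H$ has a density, then for every statistic $T$, $t\ge0$ and $A<B$,*
$$\int_A^B\mathbb P_s(s\le T\le s+t)\,ds\le(B-A)\,d_n(t)+t.\tag{8}$$
*In particular, $\mathbb P_0(0\le T\le t)\le d_n(t)$ if $T$ is equivariant.*

Part (c) is the standard comparison of an interval with a test (cf. [5]). It gives the error probability $1-d_n$, where Lemma 3 of [10] gives $(1-d_n)/2$.

**Proof of Lemma 6.** (a) The set
$$\{u:\ G(y-u)\ge\hat H(y)-\varepsilon\ \text{ for all }y\}$$
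is either empty or a half-line bounded from above. Let $T$ be its supremum, and put $T=Y_{(n)}$ if it is empty. Rational $u$ and $y$ suffice to determine $T$, so $T$ is measurable.

Suppose that $\|\hat H-G(\cdot-s)\|\le\varepsilon$. Then $T\ge s$. If $s<u<T$, then $G(y-u)\ge G(y-s)-2\varepsilon$ for all $y$, whence $u-s\le r$. Thus $T\le s+r$.

(b) If the estimator is scale-invariant, the statistic in (a) is equivariant. This proves one inequality. Conversely, an equivariant $T$ defines the invariant estimator
$$\tilde H(y)=\tfrac12\big(G(y-T)+G(y-T+r)\big).$$
If $0\le T\le r$, then $G(y)$ lies between $G(y-T)$ and $G(y-T+r)$. Hence $\|\tilde H-G\|\le D(r)/2\le\varepsilon$.

(c) By Fubini's theorem, $\mathbb P_s(T=s)=0$ for almost all $s$. For such $s$, with $\psi(s)=\mathbb P_s(T>s)$,
$$\mathbb P_s(s\le T\le s+t)=\psi(s)-\mathbb P_s(T>s+t)\le\psi(s)-\psi(s+t)+d_n(t).$$
Integration gives (8). If $T$ is equivariant, the integrand in (8) is constant, and we let $B-A\to\infty$. □

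**Proof of Theorem 1.** Let $F$ be arbitrary. For each $t>r$, some interval of length $t$ has $G$-mass greater than $2\varepsilon$. All these intervals meet a fixed compact set. Letting $t\downarrow r$ along a suitable sequence, we find $a$ with $G(a+r)-G(a-)\ge2\varepsilon$. Choose $p,q$ such that
$$H(a-)\le p<q\le H(a+r),\qquad q^m-p^m=2\varepsilon.$$
Write $Y_i=H^{-1}(U_i)$, where the $U_i$ are independent and uniform on $[0,1]$. Lemma 6(b) with $T=Y_{(k)}-a$ yields
$$S_{n,m}(F,\varepsilon)\ge\mathbb P(p<U_{(k)}\le q)=\mathbf B(n,q)\{k,\dots,n\}-\mathbf B(n,p)\{k,\dots,n\}.$$
The binomial likelihood ratio is monotone, so the maximum of the right-hand side over $k$ is $d_{TV}(\mathbf B(n,p),\mathbf B(n,q))$. This proves "$\ge$" in (3).

Now let $(p,q)$ minimize the right-hand side of (3). Take the law $\mu$ whose density equals $q-p$ on $(0,1]$ and, for $j\ge1$, equals
$$(q-p)\Big(\frac pq\Big)^j\ \text{ on }(-j,1-j],\qquad(q-p)\Big(\frac{1-q}{1-p}\Big)^j\ \text{ on }(j,j+1].$$
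Then $H(0)=p$ and $H(1)=q$. As $p>0$ or $q<1$, we have $D(t)>2\varepsilon$ for $t>1$, so $r\le1$. The densities of $Y_1$ and $Y_1-1$ are proportional on each of the half-lines $(-\infty,0]$ and $(0,\infty)$. Hence the number of nonpositive observations is sufficient for this pair of laws, and
$$d_n(1)=d_{TV}(\mathbf B(n,p),\mathbf B(n,q)).$$
Parts (b) and (c) of Lemma 6 complete the proof of (3).

For $F=F_0$ we have $H(y)=e^y$ $(y\le0)$, so that
$$D(t)=1-e^{-mt},\qquad d_n(t)=1-e^{-nt}=\mathbb P_0(0\le Y_{(n)}+t\le t).$$
By Lemma 6, $S_{n,m}(F_0,\varepsilon)=1-e^{-nr}=1-(1-2\varepsilon)^{n/m}$.

It remains to compare this value with (3). With $v=p^m\in[0,1-2\varepsilon]$,
$$d_{TV}(\mathbf B(n,p),\mathbf B(n,q))\ge q^n-p^n=(v+2\varepsilon)^{n/m}-v^{n/m}.\tag{9}$$
At $v=1-2\varepsilon$ the right-hand side equals $S_{n,m}(F_0,\varepsilon)$. If $m\ge n$, it is nonincreasing in $v$, so $F_0$ attains the minimum.

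If $m<n$, it is strictly increasing in $v$. Moreover, (9) is an equality for $q$ close to 1, since then $\mathbf B(n,q)$ has less mass than $\mathbf B(n,p)$ at each of $0,\dots,n-1$. So $F_0$ does not attain the minimum. □

**Proof of Theorem 2.** Here $m=n$. Suppose that (iii) holds, and take $\theta=1$ without loss of generality. Then $H$ has a nondecreasing density on $(-\infty,0)$. Therefore $D(t)=1-H^n(-t)$ and $d_1(t)=1-H(-t)$. Hence
$$d_n(r)\le1-(1-d_1(r))^n=D(r)=2\varepsilon.\tag{10}$$
Lemma 6 and (4) give (i). Clearly, (i) implies (ii).

Assume (ii), and let $n\ge2$ run over the corresponding infinite set. If $\mu$ had an atom at $y$, the statistic $Y_{(n)}-y$ would give $S_n(F,\varepsilon)\ge\mathbb P_0(Y_{(n)}=y)>0$ for all $\varepsilon$, contrary to (ii). So $H$ is continuous.

Fix $t>0$. Let $I_n=[a_n,a_n+t]$ be an interval with $\mathbb P_0(Y_{(n)}\in I_n)=D(t)$. Every equivariant $T$ satisfies
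$$\mathbb P_0(0\le T\le t)\le\mathbb P_0(Y_{(n)}\in I_n).\tag{11}$$
This is trivial if $D(t)=1$. Otherwise it follows from (ii) and Lemma 6(b) with $2\varepsilon=D(t)$.

Let $y\in\operatorname{supp}\mu$ and $I=[y-t/2,y+t/2]$, and let $B$ be an event invariant under shifts of the sample. Apply (11) to the statistic equal to $Y_{(n)}-y+t/2$ on $B$ and to $Y_{(n)}-a_n$ off $B$. We get
$$\mathbb P_0(Y_{(n)}\in I,\ B)\le\mathbb P_0(Y_{(n)}\in I_n,\ B).\tag{12}$$
If $B$ is the whole space, (12) gives $H^n(a_n+t)\ge H^n(y+t/2)-H^n(y-t/2)$. Taking $n$th roots, we obtain $\liminf H(a_n+t)\ge H(y+t/2)$. Since $y\in\operatorname{supp}\mu$ is arbitrary,
$$H(a_n+t)\to1.\tag{13}$$

Next, fix $0<u<v$. Let $B$ be the event that $n-1$ observations lie in $[Y_{(n)}-v,Y_{(n)}-u]$. In terms of the continuous function $\varphi(x)=\mu([x-v,x-u])$, inequality (12) reads
$$\int_I\varphi^{n-1}d\mu\le\int_{I_n}\varphi^{n-1}d\mu .$$
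Taking roots again, we find
$$\varphi(y)\le\liminf_n\ \max_{I_n}\varphi\qquad(y\in\operatorname{supp}\mu).\tag{14}$$

If $\operatorname{supp}\mu$ were unbounded from above, (13) would give $a_n\to\infty$. By (14), $\varphi$ would vanish on $\operatorname{supp}\mu$ for all $u,v$. This is impossible, as the support has more than one point.

So the right end-point of $\mu$ is finite, and we may assume that it is 0. Then $a_n<0$, and $\liminf a_n\ge-t$ by (13). Hence $\varphi(y)\le\max_{[-t,t]}\varphi$. Letting $t\downarrow0$, we get $\varphi(y)\le\varphi(0)$. In other words, each $y\in\operatorname{supp}\mu$ has the property
$$\mu(J+y)\le\mu(J)\quad\text{for all compact intervals }J\subset(-\infty,0).$$
The set of $y\le0$ with this property is closed, and is stable under addition. It accumulates at 0, since $\mu$ has no atom there. Therefore it is the whole of $(-\infty,0]$.

Thus the continuous function $H$ is convex on $(-\infty,0]$. It has a nondecreasing density there, which is (iii). □

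**Proof of Theorem 3.** Since $1-V_\alpha(1-x)\sim x^\alpha$ as $x\downarrow0$, we have $V_\alpha\in\mathcal D_\gamma$. If $\alpha\le1$, then $V_\alpha$ satisfies condition (iii) of Theorem 2. Together with (4), this proves (a) and the corresponding case of (5).

From now on $\gamma>-1$. Put $\delta=d_{TV}(\Pi,\Pi-\rho)$. We first show that
$$\liminf_{n\to\infty}S_n(F,\varepsilon)\ge\delta\qquad(F\in\mathcal D_\gamma).\tag{15}$$
Let $\pi_1>\pi_2>\dots$ be the points of $\Pi$. Let $\delta_k$ be the total variation distance between the vectors $(\pi_i)_{i\le k}$ and $(\pi_i-\rho)_{i\le k}$. Then $\delta_k\uparrow\delta$. With $\lambda=-\Lambda'$, the first vector has the density
$$p_k(y_1,\dots,y_k)=e^{-\Lambda(y_k)}\prod_{i\le k}\lambda(y_i)\qquad(y_1>\dots>y_k).$$
It is log-concave, because $\lambda$ is log-concave and $\Lambda$ is convex.

Put $Z=(\pi_i-\pi_1)_{2\le i\le k}$, and let $g(s,z)$ be the density of $(\pi_1,Z)$. As $g$ is unimodal in $s$, the difference $g(s+\rho,z)-g(s,z)$ changes sign once, from plus to minus. Therefore
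$$\delta_k=\iint\big(g(s+\rho,z)-g(s,z)\big)_+ds\,dz=\int\Big(\sup_c\int_c^{c+\rho}g(s,z)\,ds\Big)dz.$$
In particular, $\delta_1=2\varepsilon$. Given $\eta>0$, choose a measurable near-maximizer $c(z)$ and approximate it in probability by continuous functions. This yields a continuous function $c$ with
$$\mathbb P(0<\pi_1-c(Z)<\rho)>\delta_k-\eta.$$

We use two standard facts (see [4], Sections 3.5 and 2.1). If $F\in\mathcal D_\gamma$, then $H$ lies in the domain of attraction with index $\min(\gamma,0)$, so that $\|H^n(a_n\cdot+b_n)-\Psi\|\to0$ for some $a_n>0$ and $b_n$. In that case,
$$\big((Y_{(n-i+1)}-b_n)/a_n\big)_{i\le k}\Rightarrow(\pi_i)_{i\le k}.$$
The first fact shows that $r=r_n$ satisfies $r_n/a_n\to\rho$. The statistic
$$T_n=Y_{(n)}-b_n-a_n\,c\Big(\big((Y_{(n-i+1)}-Y_{(n)})/a_n\big)_{2\le i\le k}\Big)$$
is equivariant, and $T_n/r_n\Rightarrow(\pi_1-c(Z))/\rho$ by the second fact. Lemma 6(b) gives $\liminf S_n(F,\varepsilon)\ge\delta_k-\eta$, and (15) follows.

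Now let $\gamma<0$ and $F=V_\alpha$. Then $H=\Psi$ and $r_n=\rho n^{-1/\alpha}$. Give the points of $n^{-1/\alpha}\Pi$ independent labels, uniform on $\{1,\dots,n\}$, and keep the largest point with each label. The result is a sample of size $n$ from $\Psi$. This operation commutes with shifts, and it cannot increase the total variation distance. Hence
$$S_n(V_\alpha,\varepsilon)\le d_n(r_n)\le\delta\qquad(n\ge1).\tag{16}$$
By (15) and (16), $\sigma_\gamma(\varepsilon)=\delta$ for $-1<\gamma<0$, and (5) holds.

It remains to locate $\delta$. A direct computation with Poisson densities shows that the restrictions of $\Pi$ and $\Pi-\rho$ to $[-L,\infty)$ have Hellinger affinity
$$h_L=\exp\Big(-\frac12\int_{-L}^\infty\big(\sqrt{\lambda(y+\rho)}-\sqrt{\lambda(y)}\big)^2dy\Big).$$
Their total variation distance lies between $1-h_L$ and $(1-h_L^2)^{1/2}$, and it tends to $\delta$ as $L\to\infty$. So $\delta=1$ exactly when the integral over $\mathbb R$ diverges. It does so if $\gamma\ge0$. If $\gamma<0$, the integrand is of order $|y|^{\alpha-3}$ as $y\to-\infty$, and the integral diverges if and only if $\alpha\ge2$. This proves (c) and the inequality $\delta<1$ in (b).

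Finally, let $1<\alpha<2$ and $y_2<y_1<-\rho$. The ratio
$$\frac{p_2(y_1+\rho,y_2+\rho)}{p_2(y_1,y_2)}=\Big(\frac{(|y_1|-\rho)(|y_2|-\rho)}{|y_1y_2|}\Big)^{\alpha-1}\exp\big(|y_2|^\alpha-(|y_2|-\rho)^\alpha\big)$$
is less than 1 when both arguments are close to $-\rho$, and it tends to infinity as $y_2\to-\infty$. So, for $y_1$ in some interval, the difference of the two densities takes both signs. Integrating out $y_2$ then strictly reduces its $L_1$-norm. Thus $\delta\ge\delta_2>\delta_1=2\varepsilon$. □

**Proof of Corollary 4.** Take $H=\Psi$ and $s=\ln\theta$. Let $q_n(s)$ be the probability that the error is at most $\varepsilon$ when the d.f. is $V_\alpha(\cdot/\theta)$. We have $r_n\to0$, and $d_n(r_n)\le\sigma_\gamma(\varepsilon)$ by (10) and (16). Lemma 6(a), inequality (8) and Fatou's lemma give
$$\int_A^B\liminf_{n\to\infty}q_n(s)\,ds\le(B-A)\,\sigma_\gamma(\varepsilon)\qquad(A<B).$$
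Hence $\liminf q_n(s)\le\sigma_\gamma(\varepsilon)$ for almost all $s$. □

**Proof of Theorem 5.** We return to the original scale and begin with (6). Put $G=F^n$ and $\eta=\varepsilon/2<1/4$. In this part of the proof, "mass" means $G$-mass.

Let $I$ be a shortest closed interval of mass $\eta$. After a translation, $I=[0,a]$ with $a>0$. Every interval of length at most $a$ has mass at most $\eta$.

Consider compact intervals $J$ of mass $\eta$ lying at a positive distance $\ell$ from $I$. They exist because $\eta<1/4$. Let $L$ be the length of the convex hull of $I\cup J$, and choose $J$ to minimize $\kappa=L/\ell$. The minimum is attained: along a minimizing sequence, $\ell$ is bounded by tightness, so $L$ is bounded, and $\ell\ge a/\kappa$ stays away from 0.

We claim that
$$G(v)-G(u)\le2\eta\qquad\text{if }\ a\le u<v\le\kappa u.\tag{17}$$
Otherwise there are $u<w<v'<v$ such that $[u,w]$ has mass greater than $\eta$ and $[w,v']$ has mass $\eta$. Then $w-a>u$. So the interval $[w,v']$ has the ratio $v'/(w-a)<v/u\le\kappa$, contrary to the choice of $J$.

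For $t\in\mathbb R$, put
$$\underline x(t)=\min(t\ell,tL),\qquad\overline x(t)=a+\max(t\ell,tL).$$
If $t\ge0$, the interval $[\underline x(t),\overline x(t)]$ is covered by $I$, by $[tL,tL+a]$, and by the possibly empty interval $[\max(a,t\ell),tL]$. By (17), its mass is at most $4\eta=2\varepsilon$. The same bound holds for $t<0$, by the reflection $x\mapsto a-x$.

Let $\xi,\zeta$ be the two largest observations, labelled so that they are in the same order as $I,J$. They are distinct almost surely. The formula
$$\tilde F_n\big(\xi+t|\zeta-\xi|\big)=\tfrac12\big(G(\underline x(t))+G(\overline x(t))\big)\qquad(t\in\mathbb R)$$
defines a location- and scale-invariant estimator; in case of a tie, use the point mass at $M_n$. If $\xi\in I$ and $\zeta\in J$, then $\xi+t|\zeta-\xi|\in[\underline x(t),\overline x(t)]$ for all $t$, and so $\|\tilde F_n-G\|\le\varepsilon$.

The two largest of $n$ uniform variables have, for $u_1>u_2$, the density
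$$n(n-1)u_2^{n-2}\ge\tfrac12\,(nu_1^{n-1})(nu_2^{n-1}).$$
Hence $\mathbb P_F(\xi\in I,\zeta\in J)\ge\eta^2/2$, which is (6).

We turn to $F_*$. Put $w_j=2^{-j^2}$ and $C_j=[j,j+w_j]$, and define $N=N(n)$ by $4\varepsilon\le n2^{-N}<8\varepsilon$. For $j\in\{N-1,N\}$, the number $\tau=n2^{-j}$ lies in $[4\varepsilon,1/8]$. So the $F_*^n$-mass of $C_j$ is
$$(1-2^{-j})^n-(1-2^{1-j})^n\ge\tau(1-2\tau)\ge3\varepsilon.$$
An estimate with error at most $\varepsilon$ must therefore give mass at least $\varepsilon$ to each of $C_{N-1}$ and $C_N$.

Call an observation high if it is at least $N-1$. The probability of two or more high observations is at most $(n2^{2-N})^2/2\le512\varepsilon^2$. Also, $\mathbb P_{F_*}(M_n>2N)\le n2^{1-2N}\to0$.

Condition on one of the remaining cases. Either there is a single high observation, with a given index and value $z\le2N$, or there is none, and then we put $z=0$. The observations that are not high are independent, and their law $\nu$ is a mixture of the uniform laws on $C_1,\dots,C_{N-2}$. One of $C_{N-1},C_N$ lies at distance at least $1/2$ from $z$; call it $C$. Consider the dilation
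$$g(x)=z+(1+3w_{N-1})(x-z)$$
and its iterates $g^k$. The intervals $g^{-k}(C)$, $k\ge0$, are disjoint. As $g$ moves the points of $\operatorname{supp}\nu$ by at most $6Nw_{N-1}$,
$$d_{TV}(\nu,g^k\nu)\le k\,d_{TV}(\nu,g\nu)\le12kN\,w_{N-1}/w_{N-2}=96kN4^{-N}.$$

Take any invariant estimator, and let $B_k$ be the event that it gives mass at least $\varepsilon$ to $g^{-k}(C)$. At most $1/\varepsilon$ of these events can occur together. By invariance, a sample lies in $B_k$ if and only if its image under $g^k$ lies in $B_0$. Since $g(z)=z$, the conditional probabilities of $B_k$ and $B_0$ differ by at most $96nkN4^{-N}$. Averaging over $0\le k<N$, we bound the conditional probability of $B_0$ by
$$\frac1{N\varepsilon}+96nN^24^{-N}.$$
This bound tends to 0 and depends neither on $z$ nor on the estimator. An error at most $\varepsilon$ implies $B_0$, so the first relation in (7) follows.

Finally, $A_n(F_0,\varepsilon)\le2\varepsilon$ by (4). For the converse, take $0<\varepsilon'<\varepsilon$ and define $b$ by $1-e^{-b}=2\varepsilon'$. Let $E(y)=\min(1,e^y)$, and let $R_n$ be the sample range. Consider the invariant estimator
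$$\tilde F_n(x)=\tfrac12\big(E(u)+E(u-b)\big),\qquad u=n(x-M_n)/R_n.$$
Under $F_0$ we have $R_n\to1$ in probability, and $\sup_x|F_0^n(x)-E(n(x-1))|\to0$. Hence the error is at most $\varepsilon'+o_p(1)$ on the event $\{n(1-M_n)\le b\}$, whose probability tends to $2\varepsilon'$. Letting $\varepsilon'\uparrow\varepsilon$, we obtain the second relation in (7). □
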